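# What a Fisher Floor Certifies: Dimension-Free Thresholds for Information and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fisher floor is a lower bound $\tau$ on the smallest eigenvalue of the Fisher information. We ask how much a floor forces the data to reveal, in the worst case over $d$-parameter models whose per-sample log-likelihood has Hessian at most $\beta\ge8\tau$. If the Fisher matrix stays within a constant factor of its floor, the least information in $n$ samples has order $d\log(1+n\tau^2/\beta^2)$, for all $n$ and $d$. The critical floor is therefore $\beta/\sqrt n$, whatever the dimension.

Well above this level, one scoring step from a Gaussian pilot attains the Cramér–Rao risk, even when $n\ll d$. No convexity, identifiability or third derivative is assumed. Well below it, a floor can be added to any model while adding almost no information per parameter. The main tool is a dimension-free regularity theorem for the Fisher matrix. For nonlinear models in Gaussian noise we obtain an information inequality with an optimal constant and no upper bound on the Fisher matrix.

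## 1 Introduction

Huang (2025) proposes that learning requires the smallest Fisher eigenvalue to exceed a level of order $\sqrt{d/n}$, and suggests enforcing a *Fisher floor* as a certificate of identifiability. But Fisher information only measures the speed at which a distribution moves with its parameter. A model can move quickly around a tiny circle and reveal almost nothing. Smoothness limits how tiny the circle can be, so a high enough floor should certify something.

**Our goal.** We ask which floors can be forged in this way, and what the remaining floors guarantee.

**Main result.** Let $\tau$ be the floor and $\beta$ the smoothness. For models whose Fisher matrix is comparable to its floor, the answer depends on
$$\rho=\frac{n\tau^2}{\beta^2}.$$
The least informative such model carries $\frac12\log(1+\rho)+O(1)$ nats per parameter, and order $\rho$ nats per parameter when $\rho\le1$. When $\rho$ is large, the classical formulas for local risk and information hold in every such model, with explicit errors.

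The difficulty is one of scale. Taylor expansion controls a model within distance about $\sqrt\tau/\beta$, while the statistical error is about $\sqrt{d/(n\tau)}$. When $1\ll\rho\ll d$, the error is far larger than the Taylor radius. A confidence ball can then contain many parameters with exactly the same distribution.

**Key advances.** We prove:

1. that the Fisher matrix is automatically regular on average (Theorem 4.1);
2. efficiency, posterior normality and an information formula, with no relation imposed between $n$ and $d$ (Theorem 4.2);
3. matching impossibility results, which separate three thresholds (Proposition 4.3 and Corollary 4.4);
4. a reverse Efroimovich inequality for Gaussian noise (Theorem 4.5).

**Implications.** A floor of order $\beta\sqrt{d/n}$ is needed to improve an adversarial initial estimate. For a random initial estimate, the factor $\sqrt d$ disappears.

## 2 Related Work

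**Efficiency in Growing Dimension.** One-step estimation goes back to Le Cam (1956). General finite-sample likelihood theory works with $n$ larger than $d$ (Spokoiny, 2012). The nonconvex theory of Mei, Bai and Montanari (2018) assumes a Lipschitz Hessian and $n\gtrsim d\log d$. Katsevich (2023) obtains posterior normality in total variation for $n\gg d^2$, using higher-order smoothness.

Dimension-free efficiency is known when the population risk is strongly convex (Frostig et al., 2015; Li et al., 2022). Other results use a specific structure. Examples are location families, treated with Gaussian smoothing and a Newton step by Gupta, Lee and Price (2023), and random-design generalized linear models (Barbier et al., 2019).

**Fisher and Shannon Information.** The $\frac d2\log n$ law is due to Rissanen (1984) and Clarke and Barron (1990), for a fixed model as $n\to\infty$. Efroimovich (1979) and Aras et al. (2019) bound mutual information from *above* by Fisher information. Brunel and Nadal (1998) used the Fisher expression as a lower bound, and Wei and Stocker (2016) showed that it is not one in general. The finite-sample lower bounds of Haussler and Opper (1997) require separation between distant parameters, which a floor does not supply.

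**Oscillating Models.** It is known that Fisher information can overstate the accuracy of a neural code (Bethge et al., 2002). Our forged floor is a periodic phase code, related to those of Sreenivasan and Fiete (2011). Enlarging a metric by small, fast oscillations is the idea of Nash (1954). Our contribution on this side is the converse: up to constants, no smooth model with comparable Fisher matrix hides more.

**Positioning.** To our knowledge, these are the first dimension-free guarantees of efficiency and information that use only Fisher bounds and second derivatives. The proofs use the van Trees method (Gill and Levit, 1995), the I-MMSE identity (Guo, Shamai and Verdú, 2005) and Bochner's identity. Klartag (2009) used Bochner's identity to control the fluctuations of a squared norm, and we use it for that purpose on the score.

## 3 Preliminaries

**Setup and Notation.** Let $p_\theta$, $\theta\in\mathbb R^d$, be positive densities, and let $X^n=(X_1,\dots,X_n)$ be i.i.d. from $p_\theta$. Write
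$$s(\theta,x)=\nabla_\theta\log p_\theta(x),\qquad H(\theta,x)=-\nabla_\theta^2\log p_\theta(x),\qquad \Gamma(\theta)=\mathbb E_\theta[ss^\top].$$
Under $\mathbb E_\theta$, omitted arguments are $(\theta,X)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. Logarithms are natural.

**Assumptions.**

- **(A1) Regularity.** Each $\log p_\theta(x)$ is $C^2$ in $\theta$, and $B:=\sup_{\theta,x}\|H\|_{\rm op}<\infty$.
*Interpretation:* this justifies the calculus. The value of $B$ enters none of our results.

- **(A2) Mean-square smoothness.** For all $\theta,\theta'$,
$$\mathbb E_\theta[H(\theta',X)^2]\preceq\beta^2I,\qquad \mathbb E_\theta[s^\top Hs]\le\beta^2d.$$
*Interpretation:* both hold if $\|H\|_{\rm op}\le\beta$ everywhere. The averaged form is sharper for regression (Section 5).

- **(A3) Floor and ceiling.** For all $\theta$, $\ \tau I\preceq\Gamma(\theta)\preceq K\tau I$, where $\tau>0$.
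*Interpretation:* the ceiling is a global form of the Fisher comparability used by Huang (2025). By (C1) below, it always holds with $K=\beta/\tau$.

A fixed anisotropy costs nothing. Suppose $\|H\|_{\rm op}\le\beta$ and $\Gamma_0\preceq\Gamma(\theta)\preceq K\Gamma_0$. Then the assumptions hold in the coordinates $(\Gamma_0/\tau)^{1/2}\theta$, with $\tau=\lambda_{\min}(\Gamma_0)$.

**The Pilot Experiment.** A periodic model can have a floor, so a floor can only certify local learning. Fix $v_0\ge K\tau/\beta^2$ and the prior $\pi=N(0,v_0I)$. The choice of origin is arbitrary. For $0<v\le v_0$, draw
$$m\sim N(0,(v_0-v)I),\qquad \theta\mid m\sim N(m,vI),\qquad X^n\mid(\theta,m)\sim p_\theta^{\otimes n}.$$
Thus $\theta\sim\pi$, and the statistician receives a *pilot* $m$ with mean squared error $vd$. Define
$$\operatorname{mmse}(v)=\mathbb E\|\theta-\mathbb E[\theta\mid m,X^n]\|^2,\qquad \mathcal I(v)=I(\theta;X^n\mid m).$$

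**Frequently Used Consequences.**

- **(C1) Differentiation.** Expectations of polynomials in scores can be differentiated under the integral. We have $\mathbb E_\theta s=0$ and $\Gamma=\mathbb E_\theta H\preceq\beta I$. The map $\Gamma$ is $C^1$ with bounded derivative.

- **(C2) Bessel's inequality.** Every square-integrable random vector $\xi$ satisfies $\|\mathbb E_\theta[\xi s^\top]\|^2\le K\tau\,\mathbb E_\theta\|\xi\|^2$.

- **(C3) Bochner's identity.** Let $\mu=e^{-V}$ be a probability density with finite moments, where $V\in C^2$ has bounded Hessian. For a $C^1$ vector field $F$ with bounded derivative, put $\delta_\mu F=\operatorname{div}F-\langle\nabla V,F\rangle$. Then
$$\int(\delta_\mu F)^2\,d\mu=\int\Big(\operatorname{tr}[(\nabla F)^2]+F^\top\nabla^2V\,F\Big)\,d\mu .$$

## 4 Main Theoretical Results

Complete proofs are in the appendix.

### 4.1 Automatic Regularity of the Fisher Matrix

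**Theorem 4.1.** Under (A1)–(A3),
$$\mathbb E_\pi\|\nabla\Gamma(\theta)\|^2\le10K\tau\beta^2d .$$

**Intuition.** The tensor $\nabla\Gamma$ has $d^3$ entries and contains the skewness tensor $\mathbb E_\theta[s^{\otimes3}]$, on which we assumed nothing. On average, its squared norm still grows only linearly in $d$, as it would for independent coordinates.

**Proof sketch.** Skewness is symmetric, so it cancels from the curl of each row of $\Gamma$. It enters the divergence through a single scalar statistic. Bochner's identity for the one-sample posterior bounds that statistic. Bochner's identity for the prior then recovers the full gradient from divergence and curl.

### 4.2 What a Floor Guarantees

Let $\bar\Gamma=\mathbb E[\Gamma(\theta)\mid m]$ and $\bar b=\mathbb E[s(m,X_1)\mid m]$. Both depend only on the model and the pilot. Consider the centered scoring step
$$\hat\theta=m+G\sum_{i=1}^n\big(s(m,X_i)-\bar b\big),\qquad G=(v^{-1}I+n\bar\Gamma)^{-1}.$$

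**Theorem 4.2 (Dimension-free efficiency).** Assume (A1)–(A3), and put
$$\varepsilon=\frac{K\beta^2v}{\tau},\qquad w=\frac{n\tau v}{1+n\tau v},\qquad \mathcal R(v)=\mathbb E\operatorname{tr}\big(v^{-1}I+n\Gamma(\theta)\big)^{-1}.$$
For all $n,d\ge1$ and $0<v\le v_0$, the following hold.

(a) *Risk:*
$$\mathcal R(v)-10\varepsilon wvd\ \le\ \operatorname{mmse}(v)\ \le\ \mathbb E\|\hat\theta-\theta\|^2\ \le\ \mathcal R(v)+18\varepsilon wvd .$$

(b) *Posterior:*
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\theta\mid m,X^n)\,\big\|\,N(\hat\theta,G)\big)\le9Kn\beta^2v^2d .$$

(c) *Information:*
$$\Big|\mathcal I(v)-\tfrac12\mathbb E\log\det\big(I+nv\Gamma(\theta)\big)\Big|\le9\varepsilon wd .$$

**Intuition.** The scoring step works if the mean score at the pilot is nearly linear in $\theta$. Linearity may fail badly along some directions. For a Gaussian pilot error, the Poincaré inequality charges only the average failure over all directions.

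**Remarks.** Let $\rho\ge1$ and $v=\rho^{1/3}/(n\tau)$. The pilot's error is then at least $\rho^{1/3}$ times the Cramér–Rao risk, while (a) gives
$$\mathbb E\|\hat\theta-\theta\|^2\le\big(1+18K^2\rho^{-1/3}\big)\,\frac{\mathbb E\operatorname{tr}\Gamma(\theta)^{-1}}{n}.$$
This includes $n<d$, where the empirical Fisher matrix is singular.

For $v=A/(n\tau)$, the bound in (b) equals $9KA^2d/\rho$. For fixed $A$ and $K$, the divergence per coordinate vanishes when $\tau\gg\beta/\sqrt n$, and the whole divergence vanishes when $\tau\gg\beta\sqrt{d/n}$. The error in (c) is bounded uniformly in $n$.

### 4.3 Forging a Floor

Suppose $\beta\ge8\tau$. Put $a=4\tau/\beta$ and $\omega^2=\tau/(1-\sqrt{1-a^2})$. The *phase model* has density
$$q_\theta(z)=\prod_{j=1}^d\big(1+a\cos(z_j-\omega\theta_j)\big)$$
with respect to the uniform law on $[0,2\pi)^d$.

**Proposition 4.3.** The phase model has $\Gamma\equiv\tau I$ and $\|H\|_{\rm op}\le\beta$. Moreover:

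(a) Under every prior, $I(\theta;Z^n)\le d\min\{8\rho,\ \frac12\log(1+\rho)+4\}$.

(b) For every $v$, $\operatorname{mmse}(v)\ge e^{-16\rho}vd$.

(c) For every center $m$, radius $R$ and estimator $\tilde\theta$,
$$\sup_{\|\theta-m\|\le R}\mathbb E_\theta\|\tilde\theta-\theta\|^2\ge\frac{R^2}{\pi^2(1+64\rho/d)} .$$

(d) For any model $p_\theta$ satisfying (A1), the product $p_\theta\otimes q_\theta$ has floor $\tau$. Under every prior, its $n$ samples carry at most $8d\rho$ more nats than those of $p_\theta$.

### 4.4 The Three Thresholds

Let $\mathcal M$ be the class of models satisfying (A1), (A3) and $\|H\|_{\rm op}\le\beta$. The least information compatible with the floor is
$$\mathcal C^*=\inf_{\mathcal M}\ \sup_{\text{priors}}I(\theta;X^n).$$

**Corollary 4.4.** Let $\beta\ge8\tau$. For all $n$ and $d$,
$$\frac d4\log\Big(1+\frac{\rho}{36K}\Big)\le\mathcal C^*\le8d\rho,\qquad \Big|\frac{\mathcal C^*}{d}-\frac12\log(1+\rho)\Big|\le4+\frac12\log K .$$
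Along any sequence of $(n,d,\tau,\beta)$ with $K$ bounded, each guarantee below holds uniformly over $\mathcal M$ if and only if $\tau$ divided by the listed threshold tends to infinity.

| Guarantee | Threshold |
|---|---|
| For some $R$, any pilot within distance $R$ can be improved to risk $o(R^2)$ | $\beta\sqrt{d/n}$ |
| For some $v$, a Gaussian pilot can be improved to risk $o(vd)$ | $\beta/\sqrt n$ |
| For some prior, the information in the sample tends to infinity | $\beta/\sqrt{nd}$ |

**Remarks.** The first row follows from a classical Taylor argument and has the scaling proposed by Huang (2025). The formal impossibility statement in that paper is a two-point bound at an unspecified separation, so it does not conflict with the second row.

With a floor alone we may take $K=\beta/\tau$. The proof then gives the second guarantee whenever $\tau\gg\beta n^{-1/3}$, still independently of $d$.

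### 4.5 Gaussian Noise: No Ceiling and an Optimal Constant

The next result does not use (A1)–(A3) or a pilot.

**Theorem 4.5.** Let $X\sim N(f(\theta),I_N)$, where $f:\mathbb R^d\to\mathbb R^N$ is $C^2$. Suppose that $\Gamma(\theta)\succeq\tau I$ and $\|\nabla^2f(\theta)\|^2\le\beta^2d$ everywhere. For every $v_0>0$ and $\theta\sim N(0,v_0I)$,
$$I(\theta;X^n)\ \ge\ \frac d2\log\left(1+\frac{n}{\beta^2/\tau^2+1/(\tau v_0)}\right).$$
Equality holds for $f(\theta)=\sqrt\tau\,\theta$ and $\beta=0$. In every dimension, the coefficient $1$ of $\beta^2/\tau^2$ cannot be reduced.

**Intuition.** A floor makes the *mean* $f(\theta)$ hard to predict, by a van Trees bound. Mutual information is accumulated prediction error, so it must be large.

**Remarks.** Here $\mathbb E_\theta\|H\|^2=\|\Gamma\|^2+\|\nabla^2f\|^2$. The smoothness hypothesis is therefore weaker than (A2).

## 5 Examples: Two Exactly Solvable Models

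**Example A: Linear regression.** Let $\xi$ be uniform on the sphere of radius $\sqrt d$, and observe $\xi$ together with $\langle\xi,\theta\rangle+N(0,1)$. Then $\Gamma=I$, $H=\xi\xi^\top$, and (A2) holds with $\beta=\sqrt d$. The threshold $\beta/\sqrt n$ becomes the familiar $\sqrt{d/n}$, because each observation has a rank-one Hessian.

For $n=1$ we have $\mathcal I(v)=\frac12\log(1+vd)$. As $v\to0$, the difference in Theorem 4.2(c) is $\frac14d(d-1)v^2+O(v^3)$, and the bound is $9d^2v^2+O(v^3)$. The error term thus has the right order.

**Example B: The phase model with $1\ll\rho\ll d$.** The model is periodic in each coordinate, with period of order $\sqrt\tau/\beta$. This is much shorter than the statistical error $\sqrt{d/(n\tau)}$. By Proposition 4.3(c), no method improves an adversarial pilot by more than a constant factor. By Theorem 4.2, a single step makes a suitable Gaussian pilot efficient.

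## 6 Discussion

**Synthesis.** A floor has to be read together with the smoothness of the model. The quantity that certifies information is $n\tau^2/\beta^2$. If $\tau$ and $\beta$ are raised in the same proportion, the guarantee stays the same.

**Scope and limitations.** Our assumptions concern the population Fisher matrix on all of $\mathbb R^d$. A floor measured at one iterate does not verify them. Theorem 4.2 averages over the parameter and the pilot, and it does not construct the pilot.

For unbounded $K$ we have not determined the second threshold. It lies between $\beta n^{-1/2}$ and $\beta n^{-1/3}$.

**Outlook.** Theorem 4.5 suggests that the ceiling may be unnecessary in general. Removing it appears to require a version of Theorem 4.1 weighted by $\Gamma^{-1}$.

## 7 Conclusion

For smooth models with comparable Fisher eigenvalues, a floor begins to certify local learning at $\beta/\sqrt n$. Floors well below this level can be forged. Floors well above it give the classical risk and information formulas in every dimension.

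# Appendix

## Proof Roadmap and Dependencies

| Result | Uses |
|---|---|
| Theorem 4.1 | (C1)–(C3) |
| Theorem 4.2 | Theorem 4.1, (C1), (C2), (S1)–(S3) |
| Proposition 4.3 | (S4), (S5) |
| Corollary 4.4 | Theorem 4.2, Proposition 4.3 |
| Theorem 4.5 | (C3), (S3) |

We use the following standard results.

- **(S1) Gaussian Poincaré inequality.** If $\theta\sim N(m,vI)$ and $F$ is $C^1$, then $\mathbb E\|F-\mathbb EF\|^2\le v\,\mathbb E\|\nabla F\|^2$.
- **(S2) Gaussian log-Sobolev inequality** (Gross, 1975). If $\nu$ is Gaussian with covariance $G$, then $\mathrm{KL}(\mu\|\nu)\le\frac12\int\|G^{1/2}\nabla\log(d\mu/d\nu)\|^2d\mu$.
- **(S3) I-MMSE** (Guo, Shamai and Verdú, 2005). Let $\mathbb E\|U\|^2<\infty$ and $Y_t=\sqrt t\,U+Z$, with $Z$ an independent standard Gaussian vector. Then $I(U;Y_T)=\frac12\int_0^T\mathbb E\|U-\mathbb E[U\mid Y_t]\|^2dt$.
- **(S4) Van Trees inequality** (Gill and Levit, 1995). Consider a regular scalar experiment with constant Fisher information $\mathcal J$. Under the prior $h^{-1}\cos^2(\pi t/2h)$ on $[-h,h]$, the Bayes squared error is at least $(\mathcal J+\pi^2/h^2)^{-1}$.
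- **(S5) Entropy bounds.** For every fixed law $Q$, $I(\theta;X)\le\mathbb E\,\mathrm{KL}(P_\theta\|Q)$. A vector $U\in\mathbb R^d$ has differential entropy at most $\frac d2\log(2\pi e\,\mathbb E\|U\|^2/d)$.

## Preliminaries

### (a) Statements

We prove (C1)–(C3) of Section 3.

### (b) Proofs

**Step 1: (C1).** By Taylor's theorem,
$$\big|\log(p_{\theta+h}/p_\theta)-\langle h,s\rangle\big|\le B\|h\|^2/2 .$$
Exponentiating the lower bound and integrating gives
$$\mathbb E_\theta e^{\langle h,s\rangle}\le e^{B\|h\|^2/2}.\tag{1}$$
So $\|s\|$ has all exponential moments, bounded uniformly in $\theta$.

For $\|h\|\le1$ we have $p_{\theta+h}\le p_\theta e^{\|s\|+B/2}$, and scores at different parameters differ by a bounded amount. Dominated convergence therefore justifies differentiation under the integral and gives continuous derivatives.

Differentiating $\int p_\theta=1$ twice gives $\mathbb E_\theta s=0$ and $\Gamma=\mathbb E_\theta H$. By (A2), $\|\Gamma e\|^2\le\mathbb E_\theta\|He\|^2\le\beta^2$ for unit $e$. Finally,
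$$\partial_i\Gamma_{kj}=\mathbb E_\theta[s_is_js_k]-\mathbb E_\theta[H_{ik}s_j]-\mathbb E_\theta[H_{ij}s_k],\tag{2}$$
which is bounded in $\theta$.

**Step 2: (C2).** For scalar $\xi$ and unit $e$, Cauchy–Schwarz gives $(\mathbb E_\theta[\xi\langle e,s\rangle])^2\le K\tau\,\mathbb E_\theta\xi^2$. Maximize over $e$, then sum over the coordinates of $\xi$.

**Step 3: (C3).** First let $F$ be smooth with compact support. Integration by parts gives $\int g\,\delta_\mu F\,d\mu=-\int\langle\nabla g,F\rangle d\mu$ for $g\in C^1$. Also $\partial_i\delta_\mu F=\delta_\mu(\partial_iF)-(\nabla^2V\,F)_i$. Hence
$$\int(\delta_\mu F)^2d\mu=-\sum_i\int F_i\,\partial_i\delta_\mu F\,d\mu=\int\Big(\sum_{i,j}\partial_jF_i\,\partial_iF_j+F^\top\nabla^2V\,F\Big)d\mu .$$
Mollification extends this to compactly supported $C^1$ fields. In general, apply it to $\chi(\theta/R)F(\theta)$ for a smooth cutoff $\chi$, and let $R\to\infty$. Both $F$ and $\nabla V$ grow at most linearly, so dominated convergence applies. ∎

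## Theorem 4.1

### (a) Definition & Narrative

Regard the rows $F_k=(\Gamma_{kj})_{j\le d}$ as vector fields. We bound their curls and their weighted divergences $\delta_\pi F_k$. Taking the trace in (A2) gives $\mathbb E_\theta\|H\|^2\le\beta^2d$.

### (b) Proof

**Step 1: The curl.** By (2),
$$\partial_i\Gamma_{kj}-\partial_j\Gamma_{ki}=\mathbb E_\theta[H_{jk}s_i]-\mathbb E_\theta[H_{ik}s_j].$$
By (C2), each tensor on the right has squared norm at most $K\tau\beta^2d$. Therefore
$$\sum_k\|\nabla F_k-\nabla F_k^\top\|^2\le4K\tau\beta^2d.\tag{3}$$

**Step 2: Bochner's identity for the posterior.** Let $\mu_x\propto\pi(\theta)p_\theta(x)$ be the posterior after one observation. It has finite moments for almost every $x$, because the prior does. Its potential has Hessian $H+v_0^{-1}I$. Put
$$Z=\delta_{\mu_x}s=\|s\|^2-\operatorname{tr}H-\langle\theta,s\rangle/v_0 .$$
Apply (C3) to the field $s(\cdot,x)$ and average over $x$. By (A2), (A3) and $v_0\ge K\tau/\beta^2$,
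$$\mathbb EZ^2=\mathbb E\|H\|^2+\mathbb E[s^\top Hs]+\frac{\mathbb E\operatorname{tr}\Gamma}{v_0}\le3\beta^2d.\tag{4}$$

**Step 3: The divergence.** Setting $i=j$ in (2) and summing gives
$$(\delta_\pi F_k)_{k\le d}=\mathbb E_\theta[Zs]-\mathbb E_\theta[Hs].$$
By (C2), $\|\mathbb E_\theta[Zs]\|^2\le K\tau\,\mathbb E_\theta Z^2$. For unit $e$,
$$\langle e,\mathbb E_\theta[Hs]\rangle^2\le\mathbb E_\theta\|He\|^2\ \mathbb E_\theta\|s\|^2\le\beta^2K\tau d .$$
Together with (4), this gives
$$\sum_k\mathbb E_\pi(\delta_\pi F_k)^2\le2\cdot3K\tau\beta^2d+2K\tau\beta^2d=8K\tau\beta^2d.\tag{5}$$

**Step 4: Bochner's identity for the prior.** Every square matrix satisfies $\|M\|^2=\operatorname{tr}(M^2)+\frac12\|M-M^\top\|^2$. The potential of $\pi$ is convex, so (C3) gives
$$\mathbb E_\pi\|\nabla F_k\|^2\le\mathbb E_\pi(\delta_\pi F_k)^2+\tfrac12\mathbb E_\pi\|\nabla F_k-\nabla F_k^\top\|^2 .$$
Sum over $k$ and insert (3) and (5). ∎

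## Theorem 4.2

### (a) Definition & Narrative

Put
$$u=\theta-m,\qquad D_i=s(m,X_i)-s(\theta,X_i),\qquad \gamma=\frac{v}{1+n\tau v}.$$
Then $\|G\|_{\rm op}\le\gamma$ and $n\gamma=w/\tau$. The gradient of the log-posterior is
$$\Psi=\sum_is(\theta,X_i)-u/v .$$
Its discrepancy from the gradient of the log-density of $N(\hat\theta,G)$ is
$$\mathcal E=G^{-1}(\hat\theta-\theta)-\Psi=\sum_iD_i-n\bar b-n\bar\Gamma u.\tag{6}$$
All three conclusions come from a bound on $\mathcal E$.

### (b) Proof

**Step 1: Variation of the score and the Fisher matrix.** Integrate $H$ along the segment from $m$ to $\theta$. By (A2) and Jensen's inequality, $\mathbb E_\theta\|D_1\|^2\le\beta^2\|u\|^2$. Next, apply (S1) conditionally on $m$, average over $m$, and use Theorem 4.1. We obtain
$$\mathbb E\|D_1\|^2\le\beta^2vd,\qquad \mathbb E\|\Gamma(\theta)-\bar\Gamma\|^2\le10K\tau\beta^2vd.\tag{7}$$

**Step 2: The mean score is nearly linear.** For fixed $m$, define
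$$b(\theta)=\mathbb E_\theta s(m,X)=\mathbb E_\theta D_1,\qquad r(\theta)=b(\theta)-\bar b-\bar\Gamma u .$$
Then $\mathbb E[r\mid m]=0$. By (C1), $\nabla b=\mathbb E_\theta[s(m,X)s^\top]$, so
$$\nabla r=\big(\Gamma(\theta)-\bar\Gamma\big)+\mathbb E_\theta\big[D_1\,s(\theta,X_1)^\top\big].$$
By (S1), (C2) and (7),
$$\mathbb E\|r\|^2\le(\sqrt{10}+1)^2K\tau\beta^2v^2d\le18K\tau\beta^2v^2d .$$

**Step 3: The discrepancy.** We have $\mathcal E=nr+\sum_i(D_i-b(\theta))$. Given $(m,\theta)$, the terms of the sum are independent and centered. Hence
$$\mathbb E\|\mathcal E\|^2\le18n^2K\tau\beta^2v^2d+n\beta^2vd\le18Kn\beta^2vd\,(1+n\tau v).\tag{8}$$

**Step 4: The risk.** Since scores are centered, $\mathbb E[\Psi\Psi^\top\mid m]=G^{-1}$. For any square-integrable estimator $\tilde\theta$, integration by parts under the posterior gives $\mathbb E[(\tilde\theta-\theta)\Psi^\top\mid m,X^n]=I$. Expanding a square yields the van Trees identity
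$$\mathbb E\|\tilde\theta-\theta\|^2=\mathbb E\operatorname{tr}G+\mathbb E\|\tilde\theta-\theta-G\Psi\|^2 .$$
For $\tilde\theta=\hat\theta$, the last vector is $G\mathcal E$. By (8), $\gamma^2\,\mathbb E\|\mathcal E\|^2\le18\varepsilon wvd$. Thus
$$\mathbb E\operatorname{tr}G\le\operatorname{mmse}(v)\le\mathbb E\|\hat\theta-\theta\|^2\le\mathbb E\operatorname{tr}G+18\varepsilon wvd.\tag{9}$$

To replace $\bar\Gamma$ by $\Gamma(\theta)$, put $\Delta=\Gamma(\theta)-\bar\Gamma$ and $G_\theta=(v^{-1}I+n\Gamma(\theta))^{-1}$. The resolvent identity gives
$$G_\theta=G-nG\Delta G+n^2G\Delta G_\theta\Delta G .$$
The middle term has mean zero given $m$. The last term is positive semidefinite, with trace at most $n^2\gamma^3\|\Delta\|^2$. By (7),
$$0\le\mathcal R(v)-\mathbb E\operatorname{tr}G\le10\varepsilon w^2\gamma d\le10\varepsilon wvd .$$
Combining this with (9) proves (a).

**Step 5: The posterior.** By (6), the gradient of the log-ratio of the posterior to $N(\hat\theta,G)$ is $-\mathcal E$. By (S2) and (8), the expected divergence is at most
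$$\tfrac12\gamma\,\mathbb E\|\mathcal E\|^2\le9Kn\beta^2v^2d .$$
This proves (b).

**Step 6: The information.** The pilot is equivalent to an independent Gaussian observation of $\theta$ with precision $1/v-1/v_0$. By the chain rule,
$$\mathcal I(v)=I(\theta;X^n)+I(\theta;m\mid X^n)-I(\theta;m).$$
By (S5) and (A1), $\mathcal I(v)\le n\,\mathbb E\,\mathrm{KL}(p_\theta\|p_m)\le nBvd/2$. So all these terms are finite, and $\mathcal I(v)\to0$ as $v\to0$.

Apply (S3) to the last two terms, conditionally on $X^n$ in the first of them. This gives
$$\mathcal I(v)=\frac12\int_{1/v}^\infty\Big(\frac dt-\operatorname{mmse}(1/t)\Big)dt .$$
The law of $\theta$ is $\pi$ for every $t$. Integrating eigenvalue by eigenvalue,
$$\frac12\int_{1/v}^\infty\Big(\frac dt-\mathcal R(1/t)\Big)dt=\frac12\,\mathbb E\log\det\big(I+nv\Gamma(\theta)\big).$$
For $t\ge1/v$, part (a) gives $|\operatorname{mmse}(1/t)-\mathcal R(1/t)|\le18\varepsilon wd/(vt^2)$, where $\varepsilon$ and $w$ keep their values at $v$. Half the integral of this bound is $9\varepsilon wd$, which proves (c). ∎

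## Proposition 4.3

### (a) Definition & Narrative

Since $a\le\frac12$ and $a^2/2\le1-\sqrt{1-a^2}\le a^2$, we have $\tau/a^2\le\omega^2\le2\tau/a^2$. The period $P=2\pi/\omega$ therefore satisfies $P^2\le64\pi^2\tau/\beta^2$.

### (b) Proof

**Step 1: Floor and smoothness.** The coordinates are independent, and
$$\frac1{2\pi}\int_0^{2\pi}\frac{a^2\sin^2z}{1+a\cos z}\,dz=1-\sqrt{1-a^2}.$$
So $\Gamma=\tau I$. The Hessian is diagonal, with entries of the form $\omega^2a(a+\cos z)/(1+a\cos z)^2$. Since $|a+\cos z|\le1+a\cos z$, their absolute values are at most $2a\omega^2\le4\tau/a=\beta$.

**Step 2: Information.** One coordinate of one observation has $\chi^2$-divergence $a^2/2$ from the uniform law. Since $\mathrm{KL}\le\chi^2$, (S5) gives $I(\theta;Z^n)\le nda^2/2=8d\rho$.

For the logarithmic bound, note that two phases at distance $h$ have
$$\mathrm{KL}\le\chi^2\le\frac{a^2(1-\cos h)}{1-a}\le a^2h^2 .$$
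For each coordinate, mix the $n$-sample laws uniformly over $M=\lceil\pi a\sqrt n\,\rceil$ equally spaced phases. Compare the true law with the nearest component of this mixture. Its divergence from the mixture is at most
$$\log M+\frac{na^2\pi^2}{M^2}\le\log(1+4\pi\sqrt\rho)+1\le\tfrac12\log(1+\rho)+4 .$$
Apply (S5) to the product of these mixtures. This proves (a).

**Step 3: Gaussian pilots.** Applying (a) conditionally on $m$ gives $\mathcal I(v)\le8d\rho$. By (S5),
$$\tfrac d2\log(2\pi ev)-\mathcal I(v)=h(\theta\mid m,Z^n)\le\tfrac d2\log\big(2\pi e\operatorname{mmse}(v)/d\big).$$
This proves (b).

**Step 4: Adversarial pilots.** Suppose $R\ge P$, and let $k=\lfloor R/P\rfloor$. The parameters $m\pm kPe_1$ have the same distribution, and $kP\ge R/2$. The risk at one of them is at least $R^2/4$.

Suppose $R<P$. Put the prior of (S4), with $h=R/\sqrt d$, independently on the coordinates of $\theta-m$. It is supported in the ball, and its Bayes risk is at least
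$$\frac{d}{n\tau+\pi^2d/R^2}=\frac{R^2}{\pi^2+n\tau R^2/d}\ge\frac{R^2}{\pi^2(1+64\rho/d)}.$$
This proves (c).

**Step 5: Products.** Fisher matrices add under products, so the product has floor $\tau$. The samples $X^n$ and $Z^n$ are independent given $\theta$, so
$$I(\theta;Z^n\mid X^n)\le I(\theta;Z^n)\le8d\rho .$$
This proves (d). ∎

## Corollary 4.4

### (a) Definition & Narrative

Every model in $\mathcal M$ satisfies (A2), because $\mathbb E_\theta[s^\top Hs]\le\beta\operatorname{tr}\Gamma\le\beta^2d$. The phase model belongs to $\mathcal M$. The three rows correspond to $\rho/d\to\infty$, $\rho\to\infty$ and $d\rho\to\infty$.

### (b) Proof

**Step 1: Least information.** Proposition 4.3(a) gives the upper bounds. For the lower bounds, take $v=\tau/(36K\beta^2)\le v_0$. Then $\varepsilon=1/36$ and $n\tau v=\rho/(36K)$.

The pilot and the data are independent given $\theta$, so $I(\theta;X^n)\ge\mathcal I(v)$. Theorem 4.2(c) gives
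$$I(\theta;X^n)\ge\frac d2\log\Big(1+\frac\rho{36K}\Big)-\frac{wd}4 .$$
For the first claimed bound, use $w\le\log(1+n\tau v)$. For the second, use $w\le1$ and $\log6+\frac14<4$.

**Step 2: The third row.** This follows from
$$\tfrac14\log\Big(1+\frac{d\rho}{36K}\Big)\le\frac d4\log\Big(1+\frac{\rho}{36K}\Big)\le\mathcal C^*\le8d\rho .$$

**Step 3: The second row.** Necessity is Proposition 4.3(b). For sufficiency, let $\rho\ge K$ and take $v=\sqrt{\rho/K}/(n\tau)\le v_0$. Theorem 4.2(a) gives
$$\operatorname{mmse}(v)\le19\sqrt{K/\rho}\ vd .$$
This holds for every $K$, so it also proves the remark about $\beta n^{-1/3}$.

**Step 4: The first row.** Necessity is Proposition 4.3(c). For sufficiency, use
$$\tilde\theta=m+\Gamma(m)^{-1}\frac1n\sum_is(m,X_i).$$
By (1) with $B=\beta$, we have $\mathbb E_\theta\langle e,s\rangle^4\le16\beta^2$ for unit $e$. Then (2) and Cauchy–Schwarz show that $\Gamma$ is $6\beta\sqrt{K\tau}$-Lipschitz in operator norm.

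The mean score $b$ from the proof of Theorem 4.2 therefore satisfies $b(m)=0$ and
$$\|\nabla b(\theta)-\Gamma(m)\|_{\rm op}\le7\beta\sqrt{K\tau}\,\|\theta-m\| .$$
For $\|\theta-m\|\le R$, adding squared bias and variance gives
$$\mathbb E_\theta\|\tilde\theta-\theta\|^2\le\frac{13K\beta^2R^4}{\tau}+\frac{2(K\tau d+\beta^2R^2)}{n\tau^2}.$$
With $R^2=(\tau/\beta^2)\sqrt{d/\rho}$, the right side equals $(15K\sqrt{d/\rho}+2/\rho)R^2$. This is $o(R^2)$ when $\rho/d\to\infty$. ∎

## Theorem 4.5

### (a) Definition & Narrative

Let $J=\nabla f\in\mathbb R^{N\times d}$, so that $\Gamma=J^\top J$. Put $J^+=\Gamma^{-1}J^\top$ and $\Pi=JJ^+$. Then $\|J^+\|_{\rm op}\le\tau^{-1/2}$, and $\Pi$ is an orthogonal projection of rank $d$. We use the columns $F_1,\dots,F_N$ of $J^+$ as weights in a van Trees bound for $f(\theta)$.

### (b) Proof

**Step 1: The weights are smooth.** Direct differentiation gives
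$$\partial_iJ^+=-J^+\Pi(\partial_iJ)J^++\Gamma^{-1}(\partial_iJ)^\top(I-\Pi).$$
The two terms have orthogonal row spaces. Hence
$$\|\partial_iJ^+\|^2\le\frac{\|\Pi\,\partial_iJ\|^2+\|(I-\Pi)\partial_iJ\|^2}{\tau^2}=\frac{\|\partial_iJ\|^2}{\tau^2}.$$
Apply (C3) with $\pi=N(0,v_0I)$, and use $\operatorname{tr}(M^2)\le\|M\|^2$. This gives
$$\sum_k\mathbb E(\delta_\pi F_k)^2\le cd,\qquad c:=\frac{\beta^2}{\tau^2}+\frac1{\tau v_0}.$$

**Step 2: The mean is hard to predict.** Let $Y_t=\sqrt t\,f(\theta)+Z$, with $Z$ standard Gaussian. Define
$$W=(\delta_\pi F_k)_{k\le N}+\sqrt t\,\Pi Z .$$
Since $Z$ is independent of $\theta$, we have $\mathbb E\|W\|^2\le(c+t)d$.

Let $g(\theta,y)$ be the joint density of $(\theta,Y_t)$. Then $W_k=\operatorname{div}_\theta(gF_k)/g$. For each $y$, the density $g$ has Gaussian decay in $\theta$, while $f$ and $J$ grow polynomially. Integration by parts in $\theta$ therefore gives, for $\hat f=\mathbb E[f(\theta)\mid Y_t]$,
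$$\mathbb E\langle\hat f-f(\theta),W\rangle=\sum_k\mathbb E\langle\nabla f_k,F_k\rangle=\mathbb E\operatorname{tr}\Pi=d .$$
By Cauchy–Schwarz, $\mathbb E\|\hat f-f(\theta)\|^2\ge d/(c+t)$.

**Step 3: Integration.** The sample mean is sufficient, so $I(\theta;X^n)=I(f(\theta);Y_n)$. By (S3),
$$I(\theta;X^n)\ge\frac12\int_0^n\frac{d}{c+t}\,dt=\frac d2\log\Big(1+\frac nc\Big).$$
For $f=\sqrt\tau\,\theta$ and $\beta=0$, both sides equal $\frac d2\log(1+n\tau v_0)$.

**Step 4: Optimality.** For $\beta>0$, let
$$f(\theta)=\frac\tau\beta\Big(\cos\frac{\beta\theta_j}{\sqrt\tau},\ \sin\frac{\beta\theta_j}{\sqrt\tau}\Big)_{j\le d}.$$
Then $\Gamma=\tau I$, $\|\nabla^2f\|^2=\beta^2d$ and $\|f\|^2=d\tau^2/\beta^2$. By (S3), $I(\theta;X^n)\le d\rho/2$ under every prior.

Suppose the inequality held with $\eta\beta^2/\tau^2$ in place of $\beta^2/\tau^2$, for some $\eta>0$. Letting $v_0\to\infty$ would give $\log(1+\rho/\eta)\le\rho$ for all $\rho>0$. Letting $\rho\to0$ forces $\eta\ge1$. ∎
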